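# Event-triggered Observability: A Criterion within O(n log n) of the Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work studies the optimal accuracy $\epsilon^*$ in the $\epsilon$-observability of linear time-invariant systems with ellipsoidal noise bounds and send-on-delta measurements. The initial reference is zero, and the transmission error does not exceed the triggering threshold. The criterion of Zheng, Shi and Chen can overestimate $\epsilon^*$ by an arbitrarily large factor, even for scalar systems. We give a criterion formed by linear matrix inequalities on doubling time scales. For every observable system with $n$ states, its value lies between $\epsilon^*$ and $c\,n\ln(2n)\,\epsilon^*$, where $c$ is an absolute constant. In the single-output setting of the earlier criterion, the new value is never larger. For rational data it can be approximated to any prescribed relative precision in polynomial time. Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial-time algorithm achieves a factor $n^{1-\eta}$ for any fixed $\eta>0$, so the exponent of $n$ is optimal.

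**Keywords:** Observability, event-triggered state estimation, set-membership estimation, computational complexity.

## 1. Introduction

An event-triggered sensor saves communication by staying silent while its measurement is close to the last transmitted value (Miskowicz, 2006). Silence confines the measurement to a known set. With bounded noise, it is therefore natural to describe the state by the set of values compatible with all events and non-events (Witsenhausen, 1968; Durieu et al., 2001).

Zheng, Shi and Chen (2022) called a system $\epsilon$-observable if this information locates the initial state in an ellipsoid of trace at most $\epsilon$. Their Theorem 1 gives an admissible $\epsilon$ for observable single-output systems, using the first $n$ instants. Liu et al. (2024) developed a criterion for sensors that report polarity, and Cong et al. (2022) analyzed the stability of linear set-membership filters. An admissible value alone does not say how much accuracy has been lost. Section 6 shows that the loss in the 2022 criterion is unbounded.

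On a fixed horizon $K$, one can attach a multiplier to each noise constraint. Such semidefinite relaxations lose a factor logarithmic in the number of constraints (Nemirovski et al., 1999; Juditsky and Nemirovski, 2018), which is satisfactory when a short horizon suffices. Their size, however, grows with $K$, and slow dynamics require arbitrarily long horizons even when $n=2$.

Several infinite-horizon problems are also related. Korda et al. (2014) approximate controlled invariant sets through discounted occupation measures. For autonomous linear systems, Ahmadi and Günlük (2018) prove that membership in the maximal admissible set is NP-hard. A recent preprint (arXiv:2612.44172) approximates the peak of the powers of a given matrix within about $\sqrt n$ and proves hardness results for that problem. In the present problem the disturbance is a free input, and one ellipsoid must cover all compatible initial states.

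Under the channel model of Section 2, the contributions are as follows.

1. A linear matrix inequality (LMI) criterion and a linear observer are given for observable systems with any number of outputs. For one output, the criterion is at least as accurate as that of Zheng et al. (2022), whatever weights the latter uses (Theorem 1).
2. The criterion is within $O(n\log n)$ of the best accuracy of any observer, linear or not, on any horizon. The constant is independent of the dynamics, the noise bounds, the threshold and the number of outputs (Theorem 2).
3. For rational data the criterion can be evaluated in polynomial time, whereas a factor $n^{1-\eta}$ in polynomial time would imply $\mathrm{NP}=\mathrm{ZPP}$ (Theorem 3).

Section 2 formulates the problem and Section 3 develops the criterion. Sections 4 and 5 analyze its conservatism and complexity. Examples and conclusions follow in Sections 6 and 7.

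## 2. Problem Formulation

For $P\succ0$, write $|x|_P^2=x^{\rm T}P^{-1}x$ and $\mathcal E(a,P)=\{x:|x-a|_P\le1\}$. Consider
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$
where $x_k\in\mathbb R^n$, $y_k\in\mathbb R^m$, $w_k\in\mathcal E(0,Q)$, $v_k\in\mathcal E(0,R)$ and $Q,R\succ0$.

The channel keeps a reference $\bar y_k$ and operates as follows.

- If $y_k\in\mathcal E(\bar y_{k-1},\Gamma)$, nothing is sent. Then $\bar y_k=\bar y_{k-1}$, and the observer learns that $y_k\in\mathcal Y_k:=\mathcal E(\bar y_k,\Gamma)$.
- Otherwise the observer receives a new reference $\bar y_k$ with $y_k\in\mathcal Y_k:=\mathcal E(\bar y_k,\Gamma_e)$.

We assume throughout that $\bar y_{-1}=0$ and $0\prec\Gamma_e\preceq\Gamma$. A *run* is an admissible evolution of the system and the channel.

**Definition 1** ($\epsilon$-observability; Zheng et al., 2022). System (1) is $\epsilon$-observable if, for every run, there are a finite $K$ and an ellipsoid $\mathcal E(\hat x_0,P)$ with ${\rm Tr}\,P\le\epsilon$ that contains the initial states of all runs with the same information $\mathcal Y_0,\dots,\mathcal Y_K$.

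Let $\epsilon^*$ be the infimum of these $\epsilon$, with $\epsilon^*=\infty$ if there is none. Let $O$ be the observability matrix, with block rows $C,CA,\dots,CA^{n-1}$.

For $m=1$, put $r=\sqrt\Gamma+\sqrt R$. If $O$ is invertible, Theorem 1 of Zheng et al. (2022) gives $\epsilon^*\le{\rm Tr}\,P_Z$, where
$$P_Z=O^{-1}\,{\rm diag}(W_i/a_i)_{i=0}^{n-1}\,O^{-\rm T},\qquad \sqrt{W_i}=r+\sum_{j<i}\|CA^jQ^{1/2}\|.\tag{2}$$
The weights $a_i>0$ sum to one. The maximum over event patterns in that theorem has been evaluated here; it is attained when no event occurs.

We address two problems:

1. Can $\epsilon^*$ be efficiently determined up to a factor that depends only on $n$?
2. How slowly can that factor grow?

The letter $c$ denotes absolute constants, which may change from line to line.

## 3. $\epsilon$-Observability Criterion

This section relates $\epsilon^*$ to the states that can remain silent forever, and then bounds these states by a chain of LMIs.

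A *trajectory* is any solution $(x_k,w_k)_{k\ge0}$ of the state equation, with no bound imposed on $w_k$. Put $\mathcal Z=\mathcal E(0,\Gamma)\oplus\mathcal E(0,R)$. Every run satisfies $Cx_k-\bar y_k\in\mathcal Z$.

The *silent set* $\mathcal S$ consists of the initial states of trajectories with $w_k\in\mathcal E(0,Q)$ and $Cx_k\in\mathcal Z$ for all $k$. Define
$$\epsilon_S=\inf\{{\rm Tr}\,P:\ \mathcal S\subset\mathcal E(0,P)\}.$$
The first lemma uses the half-difference argument of optimal recovery (Micchelli and Rivlin, 1977).

**Lemma 1** (Silent set). We have $\epsilon_S\le\epsilon^*$. If $O$ has full column rank, then also $\epsilon^*\le\frac{2n}{n+1}\epsilon_S$.

**Proof.** Each point of $\mathcal S$ starts a run without events, which has the same information as the zero run. Any ellipsoid returned for the zero run thus contains $\mathcal S$. Since $\mathcal S=-\mathcal S$, the inclusion $\mathcal S\subset\mathcal E(a,P)$ implies $\mathcal S\subset\mathcal E(0,P)$. This proves the first claim.

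Define $\mathcal S_K$ like $\mathcal S$, with constraints only for $k\le K$. Under the rank condition, these sets are compact for $K\ge n-1$, and a diagonal argument shows that they decrease to $\mathcal S$. Hence, if $\mathcal S\subset\mathcal E(0,P)$ and $\eta>0$, then $\mathcal S_K\subset\mathcal E(0,(1+\eta)P)$ for some $K$.

If two runs have the same information up to time $K$, half the difference of their initial states lies in $\mathcal S_K$. The compatible set therefore has diameter at most $2$ in the norm $|\cdot|_{(1+\eta)P}$. By Jung's theorem, it lies in a ball of radius $\sqrt{2n/(n+1)}$ in that norm. □

Assume now that $O$ has full column rank. Fix $\Omega\succ0$ with
$$\mathcal Z\subset\mathcal E(0,\Omega)\subset\sqrt2\,\mathcal Z.\tag{3}$$
Comparing support functions shows that $\Omega=2(\Gamma+R)$ always qualifies. For $m=1$, so does $\Omega=r^2$. Write
$$z=(\Omega^{-1/2}Cx,\ Q^{-1/2}w),\qquad x_+=Ax+w,$$
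and define
$$G=C^{\rm T}\Omega^{-1}C+A^{\rm T}Q^{-1}A,\qquad x_0^{\rm T}G_0x_0=\min_{w}\sum_{k<n}4^{-k}\|z_k\|^2.\tag{4}$$
The rank condition gives $G_0\succ0$, and the input $w_k=-Ax_k$ gives $G_0\preceq G$. Thus $\kappa:={\rm Tr}(G_0^{-1}G)$ satisfies $\kappa\ge1$ and $G\preceq\kappa G_0$. The minimum in (4) cannot decrease when a step is added, so
$$x^{\rm T}G_0x\le\|z\|^2+\tfrac14x_+^{\rm T}G_0x_+.\tag{5}$$

Introduce the time scales
$$T_j=\max\{1,2^{\,j-n+1}\},\qquad J=n+\lceil\log_2(4\kappa)\rceil.$$
The first $n$ scales equal one, the later ones double, and $T_{J-1}\ge4\kappa$.

The variables of the criterion are $\Pi_j\succeq0$ and $\lambda_j,\mu_j\ge0$ for $0\le j<J$. With $\Pi_J=0$, they must satisfy
$$\begin{aligned}
&T_j\,x^{\rm T}\Pi_jx\le\lambda_j|Cx|_\Omega^2+\mu_j|w|_Q^2+x_+^{\rm T}\big((T_j-1)\Pi_j+\Pi_{j+1}\big)x_+\quad\forall x,w,\\
&\sum_{j<J}(\lambda_j+\mu_j)\le1.
\end{aligned}\tag{6}$$
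The first line consists of $J$ LMIs of size $2n$. The proposed accuracy is
$$\bar\epsilon=\inf\{{\rm Tr}\,\Pi_0^{-1}:\ (6)\text{ holds and }\Pi_0\succ0\}.$$
A strictly feasible point is
$$\lambda_j=\mu_j=\frac1{4J},\qquad \Pi_j=\omega G_0,\qquad \omega=\frac1{8JT_{J-1}}.\tag{7}$$
Indeed, by (5) the slack in each LMI is at least $\frac\omega2(\|z\|^2+x_+^{\rm T}G_0x_+)$, which is positive definite in $(x,w)$.

The inequalities are interpreted through a random clock. Put $\beta_j=1-1/T_j$, and take independent durations $d_0,\dots,d_{J-1}$ with
$$\Pr(d_j=i)=\beta_j^{i-1}/T_j,\qquad i\ge1,$$
where $0^0=1$. Let $s_j=d_0+\dots+d_{j-1}$. Stage $j<J$ occupies the times $s_j\le k<s_{j+1}$, and stage $J$ occupies $k\ge s_J$. The stage is a Markov chain that moves from $j<J$ to $j+1$ with probability $1/T_j$.

**Lemma 2** (Finite horizon). Suppose (6) holds and $\eta>0$. There are $K$ and $p_k,q_k\ge0$ with $\sum_{k\le K}(p_k+q_k)\le1+\eta$ such that every trajectory satisfies
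$$x_0^{\rm T}\Pi_0x_0\le\sum_{k\le K}\big(p_k|Cx_k|_\Omega^2+q_k|w_k|_Q^2\big).\tag{8}$$

**Proof.** Let $\pi_k(j)$ be the probability of stage $j$ at time $k$. Evaluate the $j$th LMI at $(x_k,w_k)$, multiply by $\pi_k(j)/T_j$, and sum over $j<J$ and $k<K'$. Telescoping gives the inequality (8), summed over $k<K'$, with
$$p_k=\sum_{j<J}\pi_k(j)\lambda_j/T_j,\qquad q_k=\sum_{j<J}\pi_k(j)\mu_j/T_j,$$
and with the extra term $\sum_{j<J}\pi_{K'}(j)\,x_{K'}^{\rm T}\Pi_jx_{K'}$ on the right. Since $\sum_k\pi_k(j)=T_j$, these weights total at most one.

Taking $w=-Ax$ in (6) shows that $\Pi_j\preceq G\preceq\kappa G_0$. By (4), the extra term is at most
$$\kappa\Pr(s_J>K')\sum_{i<n}4^{-i}\|z_{K'+i}\|^2.$$
This adds a total weight of at most $3\kappa\Pr(s_J>K')$, which is below $\eta$ for large $K'$. Take $K=K'+n-1$. □

To describe the dual of (6), take $X_0\succeq0$ and positive semidefinite $2n\times2n$ matrices $Y_j$, $j<J$, with blocks indexed by $x$ and $w$. Put $X_{j+1}=[A\ \ I]\,Y_j\,[A\ \ I]^{\rm T}$. We call these matrices a *moment point* if, for all $j<J$,
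$$T_jY_j^{xx}\succeq X_j+(T_j-1)X_{j+1},\quad {\rm Tr}(\Omega^{-1}CY_j^{xx}C^{\rm T})\le1,\quad {\rm Tr}(Q^{-1}Y_j^{ww})\le1.\tag{9}$$

**Lemma 3** (Duality). Let $\Pi\succ0$. If ${\rm Tr}(\Pi X_0)\le1$ at every moment point, then (6) has a solution with $\Pi_0\succeq\Pi$.

**Proof.** Maximize ${\rm Tr}(\Pi X_0)$ over moment points, and attach the multipliers $\Pi_j,\lambda_j,\mu_j$ to (9). The Lagrangian is bounded above over $X_0,Y_j\succeq0$ exactly when $\Pi_0\succeq\Pi$ and the LMIs in (6) hold. Its supremum is then $\sum_j(\lambda_j+\mu_j)$.

For Slater's condition, take $X_0=\delta I$. Let $Y_j$ be the covariance of $(x,x_+-Ax)$, where $x$ and $x_+$ are independent with covariances $2\delta I$ and $\delta I$. This point is strictly feasible for small $\delta>0$. Hence the dual optimum is attained and is at most one. □

**Theorem 1.** System (1) is $\epsilon$-observable for some $\epsilon$ if and only if $O$ has full column rank. In that case:

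(i) it is $\epsilon$-observable for every $\epsilon>\bar\epsilon$, with a horizon and a shape matrix independent of the run, and a center linear in the references;

(ii) if $m=1$ and $\Omega=r^2$, then $\bar\epsilon\le{\rm Tr}\,P_Z$ for every choice of weights in (2).

**Proof.** If the rank condition fails, $\mathcal S$ contains a line, and Lemma 1 gives $\epsilon^*=\infty$. Otherwise $\bar\epsilon<\infty$ by (7), so sufficiency follows from (i).

For (i), take a solution of (6) with $\Pi_0\succ0$ and the weights of Lemma 2. Define
$$f(x_0)=\min_w\sum_{k\le K}\big(p_k|Cx_k-\bar y_k|_\Omega^2+q_k|w_k|_Q^2\big).$$
This is a nonnegative quadratic function, and its quadratic part dominates $\Pi_0$ by (8). Its minimizer $\hat x_0$ is therefore unique and linear in $\bar y_0,\dots,\bar y_K$, and
$$f(x)\ge(x-\hat x_0)^{\rm T}\Pi_0(x-\hat x_0).$$
By (3), every compatible initial state has $f(x_0)\le1+\eta$. Hence
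$$x_0\in\mathcal E\big(\hat x_0,(1+\eta)\Pi_0^{-1}\big),$$
which proves (i).

For (ii), take a moment point. For $j<n$, (9) gives $X_j\preceq Y_j^{xx}$, $Y_j^{ww}\preceq Q$ and $\|CX_j^{1/2}\|\le r$. Apply the triangle inequality in mean square to $Ax=x_+-w$. For every row vector $h$ it yields
$$\|hAX_j^{1/2}\|\le\|hX_{j+1}^{1/2}\|+\|hQ^{1/2}\|.$$
Iterating gives $\|CA^iX_0^{1/2}\|^2\le W_i$ for $i<n$. Thus ${\rm Tr}(P_Z^{-1}X_0)\le\sum_ia_i=1$, and Lemma 3 provides $\Pi_0\succeq P_Z^{-1}$. □

**Remark 1.** The observer uses only the bound on $w_k$ and the inclusion $Cx_k-\bar y_k\in\mathcal Z$. On a sliding window it therefore encloses every $x_k$, with delay $K$, in an ellipsoid of the same size. No stability assumption on $A$ is needed.

## 4. Conservatism Analysis

Throughout this section $O$ has full column rank. We turn a moment point into silent trajectories in three steps. The first bounds the expected energy at each time scale. The second bounds the energy at all scales simultaneously. The third passes from energy to amplitude.

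For real $T\ge2$, put $\rho_T=1-1/T$. For a sequence $(f_k)$, possibly two-sided, define
$$\langle f\rangle_T=\frac1T\sum_k\rho_T^k\|f_k\|^2.$$
We identify the sequence with $f(\zeta)=\sum_kf_k\zeta^k$. By Parseval's identity, $T\langle f\rangle_T$ is the mean of $\|f(\zeta)\|^2$ on the circle $|\zeta|^2=\rho_T$. Let $\mathcal D=\{2,4,8,\dots\}$, and let $g$ be a standard Gaussian vector in $\mathbb R^n$.

### 4.1 Energy at One Scale

**Lemma 4.** For every moment point there is a trajectory, linear in $g$, with $x_0=X_0^{1/2}g$ and $\mathbb E\langle z\rangle_T\le c$ for all $T\ge2$.

**Proof.** Put $L_j=Y_j^{wx}(Y_j^{xx})^\dagger$ and $F_j=A+L_j$. The Schur complement gives
$$Y_j\succeq\begin{bmatrix}I\\L_j\end{bmatrix}Y_j^{xx}\begin{bmatrix}I\\L_j\end{bmatrix}^{\rm T}.$$
In particular, $X_{j+1}\succeq F_jY_j^{xx}F_j^{\rm T}$. Iterating the first inequality of (9) yields
$$T_jY_j^{xx}\succeq\sum_{i\ge0}\beta_j^iF_j^iX_j(F_j^i)^{\rm T}.\tag{10}$$

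Run the clock independently of $g$. Apply $w_k=L_jx_k$ in stage $j<J$, and $w_k=-Ax_k$ in stage $J$. Suppose $\mathbb E\,x_{s_j}x_{s_j}^{\rm T}\preceq X_j$, as holds for $j=0$. By (10), the second moment at time $s_{j+1}$ is then at most $F_jY_j^{xx}F_j^{\rm T}\preceq X_{j+1}$. So the bound holds for all $j$. Since $\Pr(d_j>i)=\beta_j^i$, (9) and (10) also give
$$\mathbb E\sum_{k\text{ in stage }j}\|z_k\|^2\le2T_j\tag{11}$$
for $j<J$.

For the last stage, $Y_{J-1}^{xx}\succeq\frac34X_J$ and (5) imply
$$\tfrac34{\rm Tr}(G_0X_J)\le2+\tfrac14{\rm Tr}(G_0X_J).$$
Its expected energy is thus at most ${\rm Tr}(GX_J)\le4\kappa$, and (11) holds for $j=J$ too.

Now average the trajectory over the clock, keeping $g$ fixed. The result is a trajectory linear in $g$. Its output is $\bar z=\sum_jz^{(j)}$, where
$$z_k^{(j)}=\mathbb E\big[z_k\mathbf 1\{k\text{ is in stage }j\}\mid g\big].$$
The Cauchy–Schwarz inequality and (11) give
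$$\mathbb E\sum_{k<K}\|z^{(j)}_k\|^2\le2T_j\Pr(s_j<K).$$

The stages $j<n$ occupy exactly the times $k<n$, at which $\mathbb E\|\bar z_k\|^2\le2$. Let $K>n$. If $T_j>K$, then
$$\Pr(s_j<K)\le\Pr(d_{j-1}<K)\Pr(d_{j-2}<K)\le8K^2/T_j^2.$$
By the triangle inequality,
$$\Big(\mathbb E\sum_{n\le k<K}\|\bar z_k\|^2\Big)^{1/2}\le\sum_{j\ge n,\ T_j\le K}\sqrt{2T_j}+\sum_{T_j>K}\frac{4K}{\sqrt{T_j}}\le c\sqrt K.$$
Hence $\mathbb E\sum_{k<K}\|\bar z_k\|^2\le cK$ for every $K\ge1$. Summation by parts gives $\mathbb E\langle\bar z\rangle_T\le c$. □

### 4.2 Energy at All Scales

A direct union bound over the scales would depend on $\kappa$. To avoid this, we modify the trajectory away from the $n$ time scales of the linear-quadratic regulator.

**Lemma 5.** Let a trajectory be linear in $g$, with $\mathbb E\langle z\rangle_T\le1$ for all $T\ge2$. There is a trajectory with the same initial state whose output $\tilde z$ satisfies
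$$\mathbb E\sup_{T\in\mathcal D}\langle\tilde z\rangle_T\le c\ln(2n).$$

**Proof.** *Step 1: a lossless realization.* The pair $(A,I)$ is controllable and $(A,C)$ is observable. Linear-quadratic theory provides $\Pi\succ0$ and $L$, with $A+L$ Schur stable, such that
$$\|z\|^2+x_+^{\rm T}\Pi x_+=x^{\rm T}\Pi x+\|u\|^2,\qquad u=(Q^{-1}+\Pi)^{1/2}(w-Lx).$$
With $\chi=\Pi^{1/2}x$, the map $(\chi,u)\mapsto(\chi_+,z)$ is an isometry. Append $m$ columns to its matrix to obtain an orthogonal matrix
$$V=\begin{bmatrix}F&B\\H&D\end{bmatrix},$$
where $F$ is similar to $A+L$. Put $\Psi(\zeta)=D+\zeta H(I-\zeta F)^{-1}B$. The outputs of the trajectories from $x_0$ are exactly
$$z(\zeta)=H(I-\zeta F)^{-1}\chi_0+\Psi(\zeta)\,(u(\zeta),0),\tag{12}$$
with $u$ arbitrary. For the given trajectory, $z_k$ grows at most polynomially. By (4), so do $x_k$ and $u_k$, and all series converge in the unit disc.

Orthogonality of $V$ gives, for $|\zeta|<1$,
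$$\|\Psi\|\le1,\qquad|\det\Psi|=\frac{|\det(\zeta I-F)|}{|\det(I-\zeta F)|},\qquad \Psi B^{\rm T}=H(I-\zeta F)^{-1}(\zeta I-F^{\rm T}).\tag{13}$$
The first relation is the energy balance with $\chi=\zeta\chi_+$. The second follows by taking determinants in
$$\begin{bmatrix}I-\zeta F&-\zeta B\\H&D\end{bmatrix}V^{\rm T}=\begin{bmatrix}F^{\rm T}-\zeta I&H^{\rm T}\\0&I\end{bmatrix}.$$
The third follows from $BB^{\rm T}=I-FF^{\rm T}$ and $DB^{\rm T}=-HF^{\rm T}$.

*Step 2: regular scales.* Let $\nu_1,\dots,\nu_n$ be the eigenvalues of $F$, and put $\tau_i=(1-|\nu_i|^2)^{-1}$. Call $T\ge2$ *regular* if it lies in none of the intervals $(\tau_i/(8n),\,8n\tau_i)$.

On $|\zeta|^2=\rho_T$ we have $|1-\bar\nu_i\zeta|\ge(\tau_i^{-1}+T^{-1})/2$, and so
$$1-\left|\frac{\zeta-\nu_i}{1-\bar\nu_i\zeta}\right|^2=\frac{1}{\tau_iT|1-\bar\nu_i\zeta|^2}\le4\min\Big\{\frac{\tau_i}T,\frac T{\tau_i}\Big\}.$$
For regular $T$, (13) therefore gives $|\det\Psi|^2\ge\frac12$ and $\|\Psi^{-1}\|^2\le2$.

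Write $\Psi^{-1}z=(f,f^\perp)$, where $f$ has $n$ components. Then
$$\langle f\rangle_T+\langle f^\perp\rangle_T\le2\langle z\rangle_T\qquad(T\text{ regular}).\tag{14}$$
By (12) and (13),
$$f^\perp(\zeta)=B_2^{\rm T}(\zeta I-F^{\rm T})^{-1}\chi_0,\tag{15}$$
where $B_2$ consists of the last $m$ columns of $B$.

The regular scales form at most $n+1$ intervals. In each one that meets $\mathcal D$, let $a$ and $b$ be the least and greatest members of $\mathcal D$, with $b=\infty$ for the unbounded interval. Let $\mathcal D_0$ consist of the finite endpoints $a,b$ and the nonregular members of $\mathcal D$. Then $|\mathcal D_0|\le cn\ln(2n)$. Put
$$M=\max_{T\in\mathcal D_0}\langle z\rangle_T.$$

*Step 3: the modification.* On the annulus corresponding to $[a,b]$, the function $f$ has a Laurent expansion with real coefficients. Let $f^{[a,b]}$ be its part with exponents $a\le k<b$. By (12),
$$\tilde z=z-\Psi\Big(\sum_{[a,b]}f^{[a,b]},\,0\Big)$$
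is the output of a trajectory from $x_0$.

We need an elementary estimate for $S,T\in\mathcal D$. Suppose a Laurent series $\phi$ has only exponents $k<S$ and $T\ge S$, or has only exponents $k\ge S$ and $T\le S$. Then
$$\langle\phi\rangle_T\le3\min\{S/T,\,T/S\}\,\langle\phi\rangle_S.\tag{16}$$
In the first case this follows from $\rho_T^k\le e\rho_S^k$. In the second it follows from $(\rho_T/\rho_S)^k\le4e^{-S/T}\le3(T/S)^2$.

Fix $T\in\mathcal D$. If $T\notin[a,b]$, let $S$ be the endpoint of $[a,b]$ nearest to $T$. By (14) and (16),
$$\langle f^{[a,b]}\rangle_T\le6M\min\{S/T,\,T/S\}.$$
Different intervals give different dyadic numbers $S$. The square roots of these bounds thus sum to at most $c\sqrt M$.

If $T$ is not regular, it lies in no $[a,b]$ and $\langle z\rangle_T\le M$. Hence $\langle\tilde z\rangle_T\le cM$.

If $T\in[a,b]$, we use
$$z-\Psi\,(f^{[a,b]},0)=\Psi\,(f-f^{[a,b]},\,f^\perp).$$
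The series $f-f^{[a,b]}$ is the sum of a part with exponents below $a$ and a part with exponents at least $b$. By (16), each has $\langle\cdot\rangle_T\le6M$. Together the two cases give
$$\sup_{T\in\mathcal D}\langle\tilde z\rangle_T\le c\Big(M+\sup_{T\text{ regular}}\langle f^\perp\rangle_T\Big).\tag{17}$$

*Step 4: a finite net.* Write $\langle f^\perp\rangle_T=g^{\rm T}E(T)g$. By (14), $E(T)\succeq0$ has trace at most $2$ for regular $T$.

On one regular interval, split $F^{\rm T}$ according to whether its eigenvalues lie inside or outside the annulus. Let the two parts have sizes $n_1$ and $n_2$. By (15), the negative Laurent coefficients of $f^\perp$ are generated by powers of the first part, and the others by inverse powers of the second. The corresponding sequences of inner products satisfy linear recurrences of orders at most $n_1^2$ and $n_2^2$. Summing the series and multiplying by $1/T=1-\rho_T$ shows that each entry of $E(T)$ is a rational function of $\rho_T$ of degree at most $n^2+1$.

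Such an entry takes values in $[-2,2]$ and, unless constant, takes each value at most $n^2+1$ times. Its total variation on the interval is therefore at most $4(n^2+1)$. Consequently there are at most $cn^6$ regular scales such that every regular $E(T)$ is within $1/n$, in spectral norm, of the matrix at one of them.

The right side of (17) is thus at most $c(\|g\|^2/n+\max_{l\le N}g^{\rm T}E_lg)$, where $N\le cn^6$, $E_l\succeq0$ and ${\rm Tr}\,E_l\le1$. Finally,
$$\mathbb E\exp(g^{\rm T}E_lg/4)=\det(I-E_l/2)^{-1/2}\le\sqrt2.$$
Jensen's inequality gives $\mathbb E\max_lg^{\rm T}E_lg\le4\ln(\sqrt2N)$, which completes the proof. □

### 4.3 From Energy to Amplitude

The next lemma is a counterpart, for systems with inputs, of the pointwise bounds for sums of exponentials known as leverage-score bounds (see Erdélyi et al., 2020).

**Lemma 6.** For every trajectory there is one with the same initial state whose output $z^*$ satisfies
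$$\sup_k\|z_k^*\|^2\le131\,n\sup_{T\in\mathcal D}\langle z\rangle_T.$$

**Proof.** Let $\mathcal B_L$ be the space of outputs $(z_0,\dots,z_{L-1})$ of $L$-step trajectories. Let $\mathcal B_L^0$ be the subspace obtained from those with $x_0=x_L=0$. Its orthogonal complement $\mathcal N_L$ in $\mathcal B_L$ has dimension at most $2n$.

Let $\ell_L(i)$ be the sum of $\|\phi_i\|^2$ over an orthonormal basis of $\mathcal N_L$. Then
$$\sum_{i<L}\ell_L(i)\le2n,\qquad\|\phi_i\|^2\le\ell_L(i)\sum_{k<L}\|\phi_k\|^2\quad(\phi\in\mathcal N_L).\tag{18}$$

Put $t_0=0$. For $j\ge1$, choose $t_j$ independently and uniformly from $\{2^{j-1},\dots,2^j-1\}$. On each block $[t_j,t_{j+1})$, of length $L$, replace the output by its projection onto $\mathcal N_L$. This preserves the states at both ends and does not increase the energy of the block. We obtain a random trajectory from $x_0$ with output $z'$.

Let $2^{i-1}\le k<2^i$. The block containing $k$ has index $j\in\{i-1,i\}$, with $j\ge1$. It lies in $[0,2^{i+1})$, so its energy is at most $e\,2^{i+1}\langle z\rangle_{2^{i+1}}$.

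Each possible pair $(t_j,t_{j+1})$ has probability $2^{1-2j}$, and there are fewer than $2^{j+1}$ possible lengths. Sum first over the starting point and then over the length. By (18), block $j$ contributes at most
$$2^{1-2j}\cdot2^{j+1}\cdot2n=8n\,2^{-j}$$
to the mean of $\ell_L(k-t_j)$. The two blocks together contribute at most $24n\,2^{-i}$. Hence
$$\mathbb E\|z'_k\|^2\le48e\,n\,\langle z\rangle_{2^{i+1}}.$$
Also $\|z_0'\|^2\le\|z_0\|^2\le2\langle z\rangle_2$. By Jensen's inequality, the mean trajectory has the stated bound. □

**Theorem 2.** There is an absolute constant $c$ with the following property. Suppose $O$ has full column rank. Whenever $\mathcal S\subset\mathcal E(0,P)$, the inequalities (6) have a solution with $\Pi_0\succ0$ and $\Pi_0^{-1}\preceq c\,n\ln(2n)\,P$. In particular,
$$\epsilon^*\le\bar\epsilon\le c\,n\ln(2n)\,\epsilon^*.$$

**Proof.** Take a moment point and put $x_0=X_0^{1/2}g$. Apply Lemma 4, then Lemma 5 after scaling by a constant, and then Lemma 6. This gives a trajectory from $x_0$ with $\sup_k\|z_k\|\le\varrho(g)$, where $\mathbb E\varrho^2\le cn\ln(2n)$.

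By (3), $x_0/(\sqrt2\varrho')\in\mathcal S$ for every $\varrho'>\varrho$. Hence $|x_0|_P^2\le2\varrho^2$. Taking expectations gives ${\rm Tr}(P^{-1}X_0)\le cn\ln(2n)$ at every moment point, and Lemma 3 proves the first claim. The second follows from Lemma 1 and Theorem 1. □

**Remark 2.** The test is two-sided. The system is $\epsilon$-observable for $\epsilon>\bar\epsilon$ and is not $\epsilon$-observable for $\epsilon<\bar\epsilon/(cn\ln(2n))$. The constant $c$ has not been optimized.

## 5. Complexity Analysis

This section shows that the criterion can be evaluated efficiently and that the exponent of $n$ in Theorem 2 is optimal unless $\mathrm{NP}=\mathrm{ZPP}$. Auxiliary symbols from Section 4 are reused with new meanings.

We use the following theorem of Petrank (1994). There is a constant $\gamma>0$ for which it is NP-hard to distinguish 3-colorable graphs from *far* graphs, in which every 3-coloring leaves at least a fraction $\gamma$ of the edges monochromatic.

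The reduction combines random permutation of colors (Goldreich et al., 1991), the product of affine codes (Arora et al., 1997), and random sums of parity checks, as in Håstad and Venkatesh (2004). Encoding Boolean problems in sparse polynomials goes back to Plaisted (1984).

**Lemma 7** (Affine code). Fix an integer $h\ge1$, and put $p=6^{-h}$ and $D=(1+2\gamma)^h$. From a graph with edge set $E$, one can construct in polynomial time a possibly empty affine space $\mathcal A\subset\mathbb F_2^N$, $N=(6|E|)^h$, such that:

(a) if the graph is 3-colorable, some distribution on $\mathcal A$ has $\Pr(\xi_u=1)=p$ for every coordinate $u$;

(b) if the graph is far, every element of $\mathcal A$ has Hamming weight at least $DpN$.

**Proof.** Let $h=1$. Give each edge six coordinates, one for each proper coloring of its ends, and require their sum to be one. For each vertex and color, consider the sum of the coordinates of an incident edge that assign this color to this vertex. Require this sum to be the same for all incident edges. Each nonisolated vertex thereby receives a vector in $\mathbb F_2^3$.

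A proper coloring with uniformly permuted colors gives (a). For (b), color each vertex whose vector is a unit vector accordingly, and color the rest arbitrarily. An edge whose six coordinates have weight one is properly colored. Every other edge has weight at least three. The total weight is therefore at least $(1+2\gamma)|E|$.

For nonempty affine spaces $\mathcal A$ and $b+\mathcal L$, with $\mathcal L$ linear, define their product as the set of matrices whose $u$th row lies in $\xi_ub+\mathcal L$ for all $u$, for some $\xi\in\mathcal A$. This set is affine and can be computed by linear algebra. Its minimum weight is at least the product of the two minimum weights. It contains the outer products of elements of the two spaces, and independent choices multiply the marginals in (a). The $h$-fold product proves the lemma. □

If $\mathcal A$ is empty, the graph is not 3-colorable, so we assume it is nonempty. Fix an integer $d\ge1$, and put
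$$s=N^{-d},\qquad M=N^2/s^2,\qquad \mathrm e(x)=\exp(2\pi\sqrt{-1}\,x).$$

**Lemma 8** (Frequencies). For large $N$, a randomized polynomial-time procedure returns an integer $\Lambda$ and, for $l=1,\dots,M$, frequencies $\theta_l\in(0,\frac12)\cap\Lambda^{-1}\mathbb Z$, signs $\sigma_l$ and rationals $b_l\in[s^{3/D}/2,\,1]$ with the following properties.

(a) If the graph is 3-colorable, then for every outcome there is a random time $k\in\{0,\dots,\Lambda-1\}$ with
$$|\mathbb E\,\mathrm e(\theta_lk)-\sigma_lb_l|\le1/M\quad\text{for all }l.$$

(b) If the graph is far, then with probability at least $\frac12$ the frequencies are distinct and
$$\Big|\frac1M\sum_l\sigma_l\cos(2\pi\theta_lk)\Big|\le3s\quad\text{for all }k\in\mathbb Z.$$

**Proof.** Put $t=\lceil\ln(1/s)/(Dp)\rceil$ and $U=tN=O(N\ln N)$. Describe the Cartesian power $\mathcal A^t\subset\mathbb F_2^U$ as the common zero set of finitely many affine forms, and take a uniformly random linear combination of them. Independently for each of the $t$ copies, with probability $\frac12$, add one uniformly chosen coordinate of that copy.

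Let $\psi(\xi)=\sigma(-1)^{a\cdot\xi}$, with $a\in\{0,1\}^U$ and $\sigma=\pm1$, be $-1$ raised to the resulting form. If $i$ coordinates were added, put $b=(1-2p)^i$. Since $p\le\frac16$, we have $b\ge e^{-3pt}\ge s^{3/D}/2$.

For a 3-colorable graph, draw the $t$ copies of $\xi$ independently as in Lemma 7(a). Then $\mathbb E_\xi\psi(\xi)=b$ for every $\psi$. For a far graph and any fixed $\xi=(\xi^1,\dots,\xi^t)$,
$$0\le\mathbb E_\psi\psi(\xi)=\mathbf 1\{\xi\in\mathcal A^t\}\prod_{i\le t}\Big(1-\frac{{\rm wt}(\xi^i)}N\Big)\le e^{-Dpt}\le s.\tag{19}$$

Put $q=2M^4$ and $\Lambda=q^U$. Choose $a'$ independently and uniformly from $\{1,\dots,M\}^U$, and set
$$\theta=\sum_{u=1}^U(a_u+2a'_u)\,q^{-u}\in(0,\tfrac12).$$
The procedure returns $M$ independent copies of $(\theta,\sigma,b)$.

For (a), take $k=\frac12\sum_u\xi_uq^u<\Lambda$. Modulo one, $kq^{-u}$ is within $1/q$ of $\xi_u/2$. Hence
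$$|\mathrm e(\theta k)-\sigma\psi(\xi)|\le2\pi U(2M+1)/q\le1/M.$$
Averaging over $\xi$ proves (a).

For (b), fix $k$ and put $\phi_u=kq^{-u}$. Then
$$\mathbb E\,\sigma\mathrm e(\theta k)=\mathbb E[\sigma\mathrm e(a\cdot\phi)]\prod_{u}\frac1M\sum_{i=1}^M\mathrm e(2i\phi_u).$$
Every factor has modulus at most one. If some $\phi_u$ is at distance at least $s/(2\pi U)$ from $\frac12\mathbb Z$, its factor has modulus at most
$$\frac1{M|\sin2\pi\phi_u|}\le\frac{\pi U}{2Ms}\le s.$$
Otherwise there is $\xi\in\{0,1\}^U$ with $|\sigma\mathrm e(a\cdot\phi)-\psi(\xi)|\le s$ for every $\psi$, and (19) bounds the first factor by $2s$. In both cases $|\mathbb E\,\sigma\cos2\pi\theta k|\le2s$.

By Hoeffding's inequality, the sample mean deviates from its expectation by more than $s$ with probability at most $2e^{-N^2/2}$. Only $\Lambda$ residues of $k$ matter, and $\ln\Lambda=O(N\ln^2N)$. Finally, the base-$q$ digits of $\theta$ determine $a'$, so the probability that some two frequencies coincide is at most $M^{2-U}$. A union bound proves (b). □

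**Theorem 3.** Consider observable systems with rational data.

(i) For rational $\Omega$ satisfying (3) and rational $\eta\in(0,1)$, a solution of (6) with ${\rm Tr}\,\Pi_0^{-1}\le(1+\eta)\bar\epsilon$ can be computed in time polynomial in the bit length of the data, $\Omega$ and $\eta$.

(ii) Fix $\eta\in(0,1)$. If a polynomial-time algorithm returns a number in $[\epsilon^*,\,n^{1-\eta}\epsilon^*]$ for every such system with $m=1$, then $\mathrm{NP}=\mathrm{ZPP}$.

**Proof.** (i) The matrix $G_0$ is a Schur complement of a rational matrix of polynomial bit length. Hence $G_0$ and $\kappa$ are computable in polynomial time, and $J$ is polynomially bounded.

Add a variable $P$, and minimize ${\rm Tr}\,P$ subject to (6) and
$$\begin{bmatrix}P&I\\I&\Pi_0\end{bmatrix}\succeq0,\qquad{\rm Tr}\,P\le3\,{\rm Tr}\big((\omega G_0)^{-1}\big).$$
The point (7), with $P=2(\omega G_0)^{-1}$, is strictly feasible and has polynomial bit length. The feasible set therefore contains a ball of radius $2^{-\rm poly}$ around it. Since $0\preceq\Pi_j\preceq G$, the set also lies in a ball of radius $2^{\rm poly}$.

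Given two such balls, the ellipsoid method finds an exactly feasible rational point within any additive error $\delta$ of the optimum, in time polynomial in the input length and $\log(1/\delta)$ (Grötschel et al., 1988; de Klerk and Vallentin, 2016). As $\bar\epsilon\ge{\rm Tr}\,G^{-1}$, it suffices to take $\delta=\eta\,{\rm Tr}\,G^{-1}$.

(ii) We may take $\eta$ rational. Choose $h$ with $3/D\le\eta/2$, and choose $d\ge2/\eta$. Small graphs are decided directly. For the others apply Lemma 8, and answer "3-colorable" if two frequencies coincide. Assume from now on that they are distinct.

*The system.* Put $n=2M$ and $\delta=1/(20M\Lambda)$. Let $A_0$ be block diagonal, with planar rotations through the angles $2\pi\theta_l$. Compute a rational $A$ with $\|A-A_0\|\le\delta$, and take
$$C=(1,0,1,0,\dots,1,0),\quad Q=\delta^2I,\quad\Gamma=R=\tfrac14,\quad\Gamma_e=\tfrac18.$$
Then $\mathcal Z=[-1,1]$. Identify $x\in\mathbb R^n$ with $(\alpha_1,\dots,\alpha_M)\in\mathbb C^M$. We have
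$$CA_0^kx={\rm Re}\sum_l\alpha_l\,\mathrm e(\theta_lk),\qquad\frac1\Lambda\sum_{k<\Lambda}(CA_0^kx)^2=\frac{\|x\|^2}2.\tag{20}$$

Let $x\in\mathcal S$. A silent trajectory from $x$ satisfies $\|x_{k+1}-A_0x_k\|\le\delta(1+\|x_k\|)$. For $k<\Lambda$, this gives $1+\|x_k\|\le2(1+\|x\|)$, and hence $\|x_k-A_0^kx\|\le2\Lambda\delta(1+\|x\|)$. Since $\|C\|=\sqrt M$,
$$|CA_0^kx|\le1+(1+\|x\|)/10.$$
Together with (20), this yields
$$\|x\|\le2,\qquad|CA_0^kx|\le2\qquad(x\in\mathcal S,\ k<\Lambda).\tag{21}$$
In particular, $\mathcal S$ is bounded and the system is observable.

Define $\ell(x)=\sum_l\sigma_lb_l\,{\rm Re}\,\alpha_l$. Apply the invertible rational change of coordinates
$$\Phi x=(\ell(x),\,x^2/n,\dots,x^n/n),$$
where $x^i$ is the $i$th real coordinate. The instance given to the algorithm is $(\Phi A\Phi^{-1},\,C\Phi^{-1},\,\Phi Q\Phi^{\rm T})$. It has polynomial bit length, and its silent set is $\Phi\mathcal S$.

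*The 3-colorable case.* Average the first identity of (20) over the random time of Lemma 8(a). By (21), $|\ell(x)|\le2+2/\sqrt M\le3$ on $\mathcal S$. Hence
$$\Phi\mathcal S\subset\mathcal E\big(0,\,{\rm diag}(18,8/n^2,\dots,8/n^2)\big).$$
This ellipsoid has trace at most $20$, so Lemma 1 gives $\epsilon^*\le40$.

*The far case.* On the event of Lemma 8(b), take $\alpha_l=\sigma_l/(3sM)$. Then $\|x\|=1/(3N)$ and $|CA_0^kx|\le1$ for all $k$. The sequence $x_k=A_0^kx$ is generated by the admissible disturbance $w_k=(A_0-A)x_k$. Thus $x\in\mathcal S$, and Lemma 1 gives
$$\epsilon^*\ge\ell(x)^2\ge\frac{s^{6/D-2}}{36}\ge\frac{N^{2d-d\eta}}{36}.$$
Since $n=2N^{2d+2}$ and $d\eta\ge2$, this exceeds $40\,n^{1-\eta}$ for large $N$.

Answer "3-colorable" exactly when the algorithm returns at most $40\,n^{1-\eta}$. Every 3-colorable graph is accepted, and every far graph is rejected with probability at least $\frac12$. Hence $\mathrm{NP}\subset\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$. □

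**Remark 3.** Part (i) concerns the accuracy and its certificate. The observation horizon of Theorem 1 may be exponentially longer than the chain of LMIs. The second example below shows that no observer of comparable accuracy can avoid this.

## 6. Examples

Both examples are single-output systems with $\Omega=r^2$, and are treated analytically.

**A scalar unstable system.** Let $A=2$, $C=Q=1$ and $r\ge1$. If $|x_0|\le1$, the input $w_k=-x_k$ keeps the state constant. If $|x_0|>1$, every admissible trajectory diverges. Thus $\mathcal S=[-1,1]$, and Lemma 1 gives $\epsilon^*=1$.

In (6), take $\Pi_0=1$ and $\Pi_1=\mu_0=\mu_1=\frac12$, with all other variables zero. The first two LMIs both reduce to $(x+w)^2\ge0$, and the others are trivial. Hence $\bar\epsilon=\epsilon^*=1$. The earlier criterion (2) gives $r^2$, which grows without bound with the threshold.

**A slow oscillator.** Let $A$ be the rotation through $\theta=\pi/(2h)$, where $h\ge2$ is an integer. Take $C=(1,0)$ and $Q=(r/h)^2I$. The constraints at times $0$ and $h$ give
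$$\mathcal S\subset[-r,r]\times[-2r,2r]\subset\mathcal E\big(0,{\rm diag}(3r^2,6r^2)\big).$$
Therefore $\epsilon^*\le12r^2$, and Theorem 2 gives $\bar\epsilon\le cr^2$ uniformly in $h$. Here $\kappa=O(h^4)$, so the criterion has $O(\ln h)$ LMIs.

With $w=0$, both initial states $(0,\pm r/(K\theta))$ can stay silent up to time $K$. Every observer with horizon $K$ thus has worst-case trace at least $4h^2r^2/(\pi K)^2$. The value (2), which uses $K=1$, is too large by a factor of order at least $h^2$. Any observer within a constant factor of the optimum needs a horizon of order at least $h$.

## 7. Conclusion

For observable systems under the send-on-delta model of Section 2, a chain of LMIs determines the optimal accuracy in $\epsilon$-observability within a factor $O(n\log n)$, and a linear observer attains every accuracy above the LMI value. For rational data the chain is solvable in polynomial time, and the exponent of $n$ is optimal unless $\mathrm{NP}=\mathrm{ZPP}$. It remains open whether the logarithmic factor can be removed and whether the reduction can be made deterministic.
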